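# Stability of weighted total variation based convex clustering: the sharp Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex clustering is valued for its stability: with fixed weights, its minimizer is a 1-Lipschitz function of the data. The weighted total variation model of Xu, Xia and Ji obtains its exact clustering property from Gaussian weights that are computed from the data, so this guarantee does not apply to it. This paper determines the Lipschitz constant of that model up to absolute constants, for every sample size $m\ge5$, dimension $n$, penalty $c$ and kernel parameter $r$. With $\Lambda=\frac12cm\sqrt{rn}\ge1$, it is $\min\{\Lambda^{5/6},\,m\Lambda^{1/3},\,m^2\}$ times an explicit logarithmic factor. The main tool is a sharp, dimension-free bound of order $(cm/r)^{1/3}$ on the $\ell_3$-distance between any observation and its centroid. Exponential weights lower the exponent $5/6$ to $2/3$, and no kernel with a finite first moment does better. Finally, we determine the polynomial loss of stability that is forced by an exact clustering guarantee independent of cluster sizes.

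## 1. Introduction

A clustering method divides $m$ feature vectors, the rows $A_1,\dots,A_m$ of a matrix $A\in\mathbb R^{m\times n}$, into groups of similar vectors. It should find the groups when they are well separated, and its output should change little when the data are slightly perturbed. Convex clustering [7, 10] is known for both properties. However, the two are proved under different assumptions on its weights.

### 1.1. Weighted TV-based convex clustering

Xu, Xia and Ji [14] studied the weighted total variation (TV) model

$$
\widehat X(A)=\operatorname*{argmin}_{X\in\mathbb R^{m\times n}}\ \|A-X\|_F^2+c\sum_{i<k}e^{-r\|A_i-A_k\|_2^p}\,\|X_i-X_k\|_1 \tag{1.1}
$$

with $c,r>0$ and $p=2$. Gaussian weights are also the usual choice in practice [4, 7]. We allow any $p\ge1$.

The row $\widehat X_i$ is the *centroid* of $A_i$. The minimizer has the *exact clustering property* if two centroids coincide precisely when their observations lie in the same cluster. It is shown in [14] that suitable $c,r$ achieve this when all distances between clusters exceed all cluster diameters and the cluster means differ in every coordinate. This condition does not involve the cluster sizes.

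### 1.2. Stability with fixed weights

If the weights in (1.1) are held fixed, then $A\mapsto\widehat X$ is the proximal map of a convex function, and so it is 1-Lipschitz in the Frobenius norm [11]. This fact and related continuity results are a standard argument for preferring convex clustering to linkage methods [2, 3, 5]. A user who perturbs the data and runs (1.1) again also recomputes the weights, and the argument then gives no Lipschitz constant.

### 1.3. Motivations and contributions

We ask how stable the model is when the weights move with the data. The quantity of interest is

$$
L=L(m,n,c,r)=\sup_{A\ne A'}\frac{\|\widehat X(A)-\widehat X(A')\|_F}{\|A-A'\|_F}.
$$

A direct perturbation argument bounds $L$ linearly in $c$ (Lemma A.1). This is of little use for the parameters of [14], where $c$ is exponentially large in $r$. We obtain three results.

1. We find the order of $L$, including logarithmic factors, in all parameter regimes (Theorems 2.1 and 2.3).
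2. We find the order of the largest possible distance between an observation and its centroid (Theorem 2.2).
3. We find the growth exponent of the smallest $L$ among all tunings that cluster every well-separated data set exactly (Theorem 2.6). This exponent is positive, although the same task can be solved by a map whose Lipschitz constant does not depend on $m$ (Proposition 2.7).

### 1.4. Notations and definitions

Calligraphic letters denote sets, logarithms are natural, and $\operatorname{sign}(0)=0$. We write $f\lesssim g$ if $f\le Cg$, where $C$ depends only on $p$ unless stated otherwise. We write $f\asymp g$ if $f\lesssim g\lesssim f$. Define

$$
\Lambda=\tfrac12\,c\,r^{1/p}\,m\sqrt n,\qquad \beta=2^{-p},\qquad \alpha=1-\tfrac23\beta,
$$

$$
R=\begin{cases}\Lambda^{1/3},&\Lambda\le m^3,\\ m\log^{1/p}(e\Lambda/m^3),&\Lambda>m^3.\end{cases}
$$

Since $\log(ex)\le3x^{1/3}$ for $x\ge1$, we always have $R\le3\Lambda^{1/3}$.

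## 2. Main results

### 2.1. Clustering with Gaussian weights

We begin with the model of [14], for which $\Lambda=\frac12cm\sqrt{rn}$.

**Theorem 2.1 (Lipschitz constant for Gaussian weights).** *Let $p=2$. For all $m\ge5$, $n\ge1$ and $c,r>0$,*

$$
L\asymp\begin{cases}
1,&\Lambda\le1,\\
\Lambda^{5/6}\sqrt{\log(e\Lambda)},&1\le\Lambda\le m^2,\\
m\,\Lambda^{1/3}\sqrt{\log(e\Lambda)},&m^2\le\Lambda\le m^3,\\
m^2\sqrt{\log(e\Lambda)\,\log(e\Lambda/m^3)},&\Lambda\ge m^3.
\end{cases}
$$

**Remark.** In particular, $L\lesssim m^2\log(e+\Lambda)$ for all parameters. For fixed $m,n$ and $c=e^{O(r)}$, as in [14], the constant grows at most linearly in $r$.

**Remark (the exponent 5/6).** The worst case is a single point midway between two heavy clusters. Suppose its weight to each of them is $v$. The weight between the clusters is then $v^4$, because they are twice as far from each other. They pull each other over a distance of about $\Lambda v^4$ bandwidths, while each pulls the middle point with force about $\Lambda v$. The clusters can stay apart if $\Lambda v^4$ is small compared with their length, and the largest possible length is about $\Lambda^{1/3}$. This gives $v\approx\Lambda^{-1/6}$ and $\Lambda v\approx\Lambda^{5/6}$.

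### 2.2. Clustering with general kernels

The limit on the length of a cluster comes from the following result.

**Theorem 2.2 (Displacement of centroids).** *Let $p\ge1$. For every $A$ and every $j$,*

$$
\|\widehat X_j-A_j\|_3\le15\,\big(c\,m\,r^{-2/p}\big)^{1/3}. \tag{2.1}
$$

*Moreover, if $m\ge5$ and $\Lambda\ge1$, then*

$$
\sup_A\max_j\|\widehat X_j-A_j\|_2\asymp r^{-1/p}R. \tag{2.2}
$$

**Remark.** For Gaussian weights, every output cluster therefore has $\ell_3$-diameter at most $30(cm/r)^{1/3}$, in any dimension. Since $\|\cdot\|_2\le n^{1/6}\|\cdot\|_3$, (2.2) shows that (2.1) is sharp up to a constant whenever $m\ge5$ and $1\le\Lambda\le m^3$.

Theorem 2.1 is the case $p=2$ of the next theorem.

**Theorem 2.3 (Lipschitz constant for general $p$).** *Let $p\ge1$, $m\ge5$ and $n\ge1$. If $\Lambda\le1$, then $L\asymp1$. If $\Lambda\ge1$, then*

$$
L\asymp\log^{1-1/p}(e\Lambda)\cdot\min\{\Lambda^{\alpha},\,mR\}. \tag{2.3}
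$$

For exponential weights ($p=1$), this reads $L\asymp\Lambda^{2/3}$ throughout $1\le\Lambda\le m^3$. The exponent $2/3$ cannot be lowered by choosing another short-range kernel.

**Proposition 2.4.** *Let $w:[0,\infty)\to[0,\infty)$ be nonincreasing, continuously differentiable and not identically zero, with $\int_0^\infty t\,w(t)\,dt<\infty$. Use the weights $w(\|A_i-A_k\|_2)$ in (1.1), and put $\Lambda=\frac12cm\sqrt n$. For every $n$ there is a sequence of pairs $(m,c)$ along which $\Lambda\to\infty$ and $L\gtrsim\Lambda^{2/3}$, with a constant depending only on $w$.*

### 2.3. Stability under an exact clustering guarantee

We now consider the separation condition of [14] and require one tuning to work for all cluster sizes.

**Definition 2.5 (admissible parameters).** For $0<l<d$, let $\mathcal A_m(l,d)$ be the set of matrices $A\in\mathbb R^{m\times n}$ whose rows split into clusters of diameter at most $l$ at mutual distance at least $d$. The number and sizes of the clusters are arbitrary. A pair $(c,r)$ is *admissible* if $\widehat X(A)$ has the exact clustering property for every $A\in\mathcal A_m(l,d)$.

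**Theorem 2.6 (Cost of exact clustering).** *Fix $p,n,l,d$, and let $\kappa=d^p/(d^p-l^p)$. Admissible pairs exist for every $m$, and as $m\to\infty$,*

$$
\inf_{(c,r)\ \mathrm{admissible}}L(m,n,c,r)=m^{\gamma+o(1)},\qquad \gamma=\min\{\alpha\kappa,\ 1+\kappa/3,\ 2\}.
$$

For Gaussian weights there are two transitions in the separation ratio:

$$
\gamma=\begin{cases}
5\kappa/6,&d/l\ge\sqrt2,\\
1+\kappa/3,&\sqrt{3/2}\le d/l\le\sqrt2,\\
2,&1<d/l\le\sqrt{3/2}.
\end{cases}
$$

Thus $\gamma>5/6$ however large the ratio is. The clustering task itself does not force any such growth.

**Proposition 2.7.** *There is a map $\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ with Lipschitz constant at most $1+6l/(d-l)$ that, on $\mathcal A_m(l,d)$, replaces each row by the mean of its cluster and has the exact clustering property.*

### 2.4. Connections to related works

The stability results in [2, 3] treat the weights as an input separate from the data. They give continuity in the weights and the Lipschitz constant 1 in the data.

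The closest result we know with moving weights is due to Dunlap and Mourrat [6, Proposition 3.1]. They use exponential weights and the $\ell_2$ penalty, on data of diameter at most $M$. They bound the mean squared change of the minimizer by $C(M+1)^2(r+1)$ times the $\infty$-Wasserstein distance between the data sets. This is a Hölder estimate of exponent $1/2$, uniform in the sample size and the penalty, and it gives no Lipschitz constant. To our knowledge, Theorem 2.3 is the first sharp stability result for convex clustering with data-dependent weights.

For uniform weights and the $\ell_2$ penalty, Nguyen and Mamitsuka [12] proved that a cluster lies in a ball whose radius is linear in the penalty and in the cluster size, and that this is tight. Theorem 2.2 shows that kernel weights reduce the worst-case growth in $cm$ to a cube root.

Several of our tools are known. Level-set inequalities are standard in TV minimization [1], and the formula for the value of a fused block underlies path algorithms [7]. Lemma A.2 adapts the region-growing idea of Leighton and Rao [9]. The existence of admissible pairs is a recovery statement of the kind proved in [13, 14]; the new part of Theorem 2.6 is the exponent $\gamma$.

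## 3. Conclusion

This paper determined the worst-case stability of weighted TV-based convex clustering when the weights are computed from the data. For fixed sample size and dimension, the Lipschitz constant grows only logarithmically in a large penalty. It must, however, grow polynomially in the sample size if exact clustering is required for all cluster sizes.

For collinear data, the model with the $\ell_2$ penalty reduces to the case $n=1$ of (1.1). Our lower bounds with $n=1$ therefore hold for that model in every dimension. We have not proved matching upper bounds for it, and we do not treat weights truncated to nearest neighbors.

## References

[1] A. Chambolle, *Total variation minimization and a class of binary MRF models*, EMMCVPR, 2005.

[2] E. C. Chi, G. I. Allen and R. G. Baraniuk, *Convex biclustering*, Biometrics, 73 (2017).

[3] E. C. Chi, B. R. Gaines, W. W. Sun, H. Zhou and J. Yang, *Provable convex co-clustering of tensors*, J. Mach. Learn. Res., 21 (2020).

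[4] E. C. Chi and K. Lange, *Splitting methods for convex clustering*, J. Comput. Graph. Statist., 24 (2015).

[5] E. C. Chi and S. Steinerberger, *Recovering trees with convex clustering*, SIAM J. Math. Data Sci., 1 (2019).

[6] A. Dunlap and J.-C. Mourrat, *Local versions of sum-of-norms clustering*, SIAM J. Math. Data Sci., 4 (2022); arXiv:2109.09589.

[7] T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert, *Clusterpath: an algorithm for clustering using convex fusion penalties*, ICML, 2011.

[8] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., 22 (1934).

[9] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM, 46 (1999).

[10] F. Lindsten, H. Ohlsson and L. Ljung, *Just relax and come clustering! A convexification of k-means clustering*, technical report, Linköping University, 2011.

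[11] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965).

[12] C. H. Nguyen and H. Mamitsuka, *On convex clustering solutions*, arXiv:2105.08348, 2021.

[13] D. Sun, K.-C. Toh and Y. Yuan, *Convex clustering: model, theoretical guarantee and efficient algorithm*, J. Mach. Learn. Res., 22 (2021).

[14] G. Xu, Y. Xia and H. Ji, *Weighted total variation based convex clustering*, arXiv:1808.09144, 2018.

## Appendix A. Proof of the upper bounds in Theorems 2.2 and 2.3

The proof has three steps. We first bound the displacement of a point by growing a ball around it. We then bound the total weight joining a point to those not fused with it. Finally, we differentiate the minimizer along a segment of data matrices.

### A.1. Normalization and optimality conditions

Multiplying $A$ and $X$ by $r^{1/p}$ leaves $L$ unchanged and turns (1.1) into

$$
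\min_X\ \tfrac12\|A-X\|_F^2+\lambda\sum_{i<k}w_{ik}\|X_i-X_k\|_1,\qquad w_{ik}=w(\|A_i-A_k\|_2),\quad w(t)=e^{-t^p}.
$$

Here $\lambda=cr^{1/p}/2$, so $\Lambda=\lambda m\sqrt n$. We use this normalization in Appendices A and B. Put $U=\widehat X-A$ and $W(\mathcal S,\mathcal T)=\sum_{i\in\mathcal S,\,k\in\mathcal T}w_{ik}$.

Given the weights, the problem separates over columns. Write $a,x,u$ for the $q$-th columns of $A,\widehat X,U$. The vector $x$ is optimal if and only if there are multipliers $z_{ik}=-z_{ki}\in[-1,1]$ such that

$$
x_i-a_i=\lambda\sum_k w_{ik}z_{ik},\qquad z_{ik}=\operatorname{sign}(x_k-x_i)\ \text{ whenever }x_k\ne x_i. \tag{A.1}
$$

Let $\mathcal S$ be a set of the form $\{k:x_k\ge t\}$ or $\{k:x_k>t\}$. Summing (A.1) over a subset $\mathcal T\subset\mathcal S$ gives

$$
\sum_{k\in\mathcal T}u_k\le\lambda W(\mathcal T,\mathcal S\setminus\mathcal T). \tag{A.2}
$$

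Summing it over $\mathcal S$ gives

$$
\lambda W(\mathcal S,\mathcal S^c)=-\sum_{k\in\mathcal S}u_k\le m\sigma_q,\qquad \sigma_q:=\|u\|_2/\sqrt m. \tag{A.3}
$$

Call the level sets of $x$ *blocks*, and let $P_q$ be the orthogonal projection of $\mathbb R^m$ that averages over each block. Averaging (A.1) cancels the multipliers inside blocks, so

$$
x=P_q(a+y),\qquad y_i=\lambda\sum_kw_{ik}\operatorname{sign}(x_k-x_i). \tag{A.4}
$$

**Lemma A.1.** *We have $1\le L\le1+2p\Lambda$.*

*Proof.* Translating all rows by one vector translates all centroids by it, so $L\ge1$.

Let $A'=A+H$ have weights $\tilde w_{ik}$ and multipliers $\tilde z^q_{ik}$, and put $\eta_i=\|H_i\|_2$. By (A.1), $\widehat X(A')$ is also the minimizer for the fixed weights $w_{ik}$ and the data

$$
A''_{iq}=A'_{iq}+\lambda\sum_k(\tilde w_{ik}-w_{ik})\tilde z^q_{ik}.
$$

Since $|w'|\le p$, we have $|\tilde w_{ik}-w_{ik}|\le p(\eta_i+\eta_k)$. Also,

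$$
\Big(\sum_{i,q}\Big[\lambda\sum_k(\eta_i+\eta_k)\Big]^2\Big)^{1/2}\le2\Lambda\|H\|_F. \tag{A.5}
$$

The minimizer is 1-Lipschitz for fixed weights. Hence $\|\widehat X(A')-\widehat X(A)\|_F\le\|A''-A\|_F\le(1+2p\Lambda)\|H\|_F$. ∎

This proves Theorem 2.3 for $\Lambda\le1$.

### A.2. The upper bounds in Theorem 2.2

**Lemma A.2.** *Let $0=\tau_1\le\dots\le\tau_N$ and $\varepsilon>0$. Define*

$$
V(t)=\#\{i:\tau_i\le t\},\qquad g_-(t)=\sum_{\tau_i\le t}e^{\tau_i-t},\qquad g_+(t)=\sum_{\tau_i>t}e^{t-\tau_i}.
$$

*There is $t\ge0$ such that $g_-(t)g_+(t)\le\varepsilon V(t)$ and $V(t)\ge\varepsilon t^2/64$.*

*Proof.* The function $g(t)=g_-(t)+g_+(t)=\sum_ie^{-|t-\tau_i|}$ is continuous, and

$$
G(t):=\int_{-\infty}^tg=2V(t)-g_-(t)+g_+(t).
$$

Note that $g_-(0)=V(0)$ and $G(0)=g(0)$. If $g(0)\le\varepsilon$, take $t=0$.

Otherwise, let $t$ be the first nonnegative point at which $4g^2\le\varepsilon G$. It exists because $g\to0$ and $G\to2N$. On $[0,t)$ we have $(\sqrt G)'=g/(2\sqrt G)\ge\sqrt\varepsilon/4$, so $G(t)\ge\varepsilon t^2/16$.

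Since $G(t)\ge G(0)>\varepsilon$, we also have $g(t)\le G(t)/2$. Together with $G\le2V+g$, this gives $G(t)\le4V(t)$. Therefore $V(t)\ge\varepsilon t^2/64$, and

$$
g_-(t)g_+(t)\le g(t)^2/4\le\varepsilon G(t)/16\le\varepsilon V(t).\qquad∎
$$

**Lemma A.3.** *Fix $j$, and write $A_k-A_j=\|A_k-A_j\|_2\,\theta_k$, with $\theta_k=0$ if $A_k=A_j$. For every $h\ge0$ and every $q$,*

$$
|U_{jq}|\le4h\sum_k|\theta_{kq}|+18\Big(\lambda e^{-h^p}\sum_k\theta_{kq}^2\Big)^{1/3}. \tag{A.6}
$$

*Proof.* After reflecting coordinate $q$ if necessary, we may assume $\delta:=u_j>0$. Put $\lambda'=\lambda e^{-h^p}$ and $\mathcal S=\{k:x_k\ge x_j\}$. Relabel the points so that $j=1$, $\mathcal S=\{1,\dots,N\}$, and the radii $t_k=\|A_k-A_j\|_2$ are nondecreasing on $\mathcal S$.

Shorten every gap between consecutive radii by $h$:

$$
\tau_1=0,\qquad \tau_{k+1}=\tau_k+\max\{t_{k+1}-t_k-h,\,0\}.
$$

Then $t_k\le\tau_k+kh$. If $\tau_k>\tau_i$, then $\|A_k-A_i\|_2\ge t_k-t_i\ge h+\tau_k-\tau_i$. Since $(h+s)^p\ge h^p+s^p\ge h^p+s-1$ for $s\ge0$, it follows that

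$$
\lambda w_{ik}\le e\lambda'e^{-(\tau_k-\tau_i)}\qquad\text{whenever }\tau_k>\tau_i.
$$

Apply Lemma A.2 with $\varepsilon=\delta/(2e\lambda')$. Let $V=V(t)$ and $\mathcal T=\{1,\dots,V\}$. By (A.2),

$$
\sum_{k\in\mathcal T}u_k\le e\lambda'g_-(t)g_+(t)\le\delta V/2.
$$

On the other hand, every $k\in\mathcal T$ satisfies

$$
u_k\ge x_j-a_k=\delta-t_k\theta_{kq}\ge\delta-(t+Vh)|\theta_{kq}|.
$$

Combine these two inequalities, divide by $V$, and use the Cauchy–Schwarz inequality and $t/\sqrt V\le8/\sqrt\varepsilon$. This gives

$$
\frac\delta2\le\frac{8}{\sqrt\varepsilon}\Big(\sum_k\theta_{kq}^2\Big)^{1/2}+h\sum_k|\theta_{kq}|.
$$

One of the two terms on the right is at least $\delta/4$. If it is the second, then $\delta\le4h\sum_k|\theta_{kq}|$. If it is the first, then $\delta^3\le2048e\lambda'\sum_k\theta_{kq}^2$, and $2048e<18^3$. ∎

*Proof of the upper bounds in Theorem 2.2.* We have $\sum_{k,q}\theta_{kq}^2\le m$. Taking $h=0$ in (A.6), cubing and summing over $q$ gives $\|U_j\|_3\le18(\lambda m)^{1/3}$. In the original units this implies (2.1), because $18\cdot2^{-1/3}<15$.

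For general $h$, (A.6) and $\|\cdot\|_2\le n^{1/6}\|\cdot\|_3$ give $\|U_j\|_2\le4mh+18(\Lambda e^{-h^p})^{1/3}$. Choose $h=0$ if $\Lambda\le m^3$, and $h^p=\log(\Lambda/m^3)$ otherwise. Then

$$
\varrho:=\max_j\|U_j\|_2\le22R, \tag{A.7}
$$

which is the upper bound in (2.2). ∎

### A.3. The upper bound in Theorem 2.3

Define

$$
f^q_{ik}=\lambda w_{ik}\,\mathbf 1\{\widehat X_{iq}\ne\widehat X_{kq}\},\qquad F_{iq}=\sum_kf^q_{ik},\qquad D_q=(\lambda m)^{1-\beta}\sigma_q^\beta.
$$

The next lemma uses the fact that two points close to a common point are also close to each other.

**Lemma A.4.** *For all $i$ and $q$, we have $F_{iq}\le2m\sigma_q$ and $F_{iq}\le2D_q+2|U_{iq}|$.*

*Proof.* Let $\mathcal S=\{k:x_k>x_i\}$ and $\mathcal T=\mathcal S^c\setminus\{i\}$. Put $\phi=\lambda W(\{i\},\mathcal S)$ and $\psi=\lambda W(\{i\},\mathcal T)$. By (A.3), $\phi\le m\sigma_q$. By (A.1), $u_i\ge\phi-\psi$, so

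$$
\phi\le\min\{\phi,\psi\}+|u_i|.
$$

Let $\nu=2^{p-1}\ge1$. The triangle inequality and $(s+t)^p\le\nu(s^p+t^p)$ give $w_{kk'}\ge w_{ik}^\nu w_{ik'}^\nu$. By (A.3) and Jensen's inequality,

$$
\frac{m\sigma_q}{\lambda}\ge W(\mathcal S,\mathcal T)\ge\sum_{k\in\mathcal S}w_{ik}^\nu\sum_{k'\in\mathcal T}w_{ik'}^\nu\ge m^2\Big(\frac{\phi}{\lambda m}\Big)^\nu\Big(\frac{\psi}{\lambda m}\Big)^\nu.
$$

As $2\nu=1/\beta$, this yields $\min\{\phi,\psi\}\le D_q$. Hence $\phi\le D_q+|u_i|$.

By reflection, both bounds on $\phi$ also hold for the contribution of $\{k:x_k<x_i\}$ to $F_{iq}$. Adding the two contributions proves the lemma. ∎

*Proof of the upper bound in (2.3).* Let $\Lambda\ge1$ and $\omega=\log^{1-1/p}(e\Lambda)$. For all $t\ge0$,

$$
|w'(t)|=pt^{p-1}e^{-t^p}\le p\omega\,\big(w(t)+\Lambda^{-1}\big). \tag{A.8}
$$

This is immediate for $t^p\le\log(e\Lambda)$. For larger $t$ it holds because $t^{p-1}e^{-t^p}$ decreases on $[1,\infty)$.

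Consider the data $A+sH$ for $s\in[0,1]$, and put $\eta_i=\|H_i\|_2$. The weights are Lipschitz in $s$, and so is $\widehat X$ by Lemma A.1. Split $[0,1]$ into finitely many sets according to the signs of all differences $\widehat X_{iq}-\widehat X_{kq}$. On each set, (A.4) holds with fixed projections and signs.

Almost every $s$ is a non-isolated point of its set at which $\widehat X$ and all weights are differentiable. At such a point we may differentiate (A.4). Since each $P_q$ is a contraction, (A.8) and (A.5) give

$$
\Big\|\frac{d\widehat X}{ds}\Big\|_F\le(1+2p\omega)\|H\|_F+p\omega\|Y\|_F,\qquad Y_{iq}=\sum_kf^q_{ik}(\eta_i+\eta_k). \tag{A.9}
$$

By the Cauchy–Schwarz inequality, $Y_{iq}^2\le2F_{iq}\sum_kf^q_{ik}(\eta_i^2+\eta_k^2)$. Since $f^q$ is symmetric,

$$
\|Y\|_F^2\le2\sum_i\eta_i^2\,\Gamma_i,\qquad \Gamma_i=\sum_q\Big(F_{iq}^2+\sum_kf^q_{ik}F_{kq}\Big).
$$

We bound $\Gamma_i$ in two ways, using $\sum_q\sigma_q^2=\|U\|_F^2/m\le\varrho^2$. The first inequality of Lemma A.4 and (A.7) give

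$$
\Gamma_i\le8m^2\varrho^2\lesssim(mR)^2.
$$

For the second bound, Hölder's inequality gives

$$
\sum_qD_q^2\le(\lambda m)^{2-2\beta}n^{1-\beta}\varrho^{2\beta}=D^2,\qquad D:=\Lambda^{1-\beta}\varrho^\beta.
$$

The second inequality of Lemma A.4 then gives $\sum_qF_{iq}^2\le4(D+\varrho)^2$. Together with $f^q_{ik}\le\lambda$, it also gives

$$
\sum_{q,k}f^q_{ik}F_{kq}\le2\sum_qF_{iq}D_q+2\lambda\sum_k\|U_k\|_1\le4D(D+\varrho)+2\Lambda\varrho.
$$

Now $\varrho\lesssim\Lambda^{1/3}$, so $D\lesssim\Lambda^\alpha$ and $\Lambda\varrho\lesssim\Lambda^{4/3}$. Since $\alpha\ge2/3$, we obtain $\Gamma_i\lesssim\Lambda^{2\alpha}$.

Thus $\|Y\|_F\lesssim\min\{\Lambda^\alpha,mR\}\|H\|_F$. Inserting this into (A.9) and integrating over $s$ completes the proof. ∎

## Appendix B. Proof of the lower bounds and of Proposition 2.4

It suffices to treat $n=1$. Indeed, the map $t\mapsto t(1,\dots,1)/\sqrt n$ embeds the line isometrically in $\mathbb R^n$. By (A.1), the minimizer for embedded data is the embedded minimizer of the one-dimensional problem with parameter $\lambda\sqrt n$, which has the same $\Lambda$. From now on $n=1$ and $\Lambda=\lambda m$.

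### B.1. A configuration with three clusters

Let $h,s>0$. Let $\mathcal B$ consist of $K$ points in $N+1$ groups, where group $k$ has $b_k\ge b\ge1$ points located at $h+ks$, for $0\le k\le N$. The data set consists of $\mathcal B$, its mirror image about $0$, and one or two *middle points* at $0$. Let $\mu$ be the mean of $\mathcal B$, and let $\Pi=\lambda W(\mathcal B,\mathcal B^c)$.

**Lemma B.1.** *Let $w$ be any nonnegative, nonincreasing $C^1$ kernel. Suppose that*

$$
\Pi<K\mu\qquad\text{and}\qquad KNs+\Pi<\lambda b^2w(s). \tag{B.1}
$$

*Then all points of $\mathcal B$ have the same centroid, and $L\ge2\lambda b_0|w'(h)|$.*

*Proof.* Put $\xi=\mu-\Pi/K>0$. We verify (A.1) for the vector equal to $\xi$ on $\mathcal B$, to $-\xi$ on the mirror image, and to $0$ on the middle points. The multipliers between these three sets are prescribed by the signs. If there are two middle points, set their mutual multiplier to zero. Then (A.1) holds at the middle points by symmetry.

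For $i\in\mathcal B$, let $\pi_i=\lambda W(\{i\},\mathcal B^c)$ and

$$
\varphi_i=a_i-\xi-\pi_i=(a_i-\mu)+(\Pi/K-\pi_i).
$$

We need multipliers inside $\mathcal B$ with $\lambda\sum_{i'\in\mathcal B}w_{ii'}z_{ii'}=-\varphi_i$. The numbers $\varphi_i$ are constant on groups and sum to zero. Let $\Phi_k$ be their sum over all points in groups $k,\dots,N$. Then $\Phi_0=\Phi_{N+1}=0$ and $|\Phi_k|\le KNs+\Pi$.

For $i$ in group $k-1$ and $i'$ in group $k$, set

$$
z_{ii'}=-z_{i'i}=\frac{\Phi_k}{\lambda w(s)\,b_{k-1}b_k},
$$

and set all other multipliers inside $\mathcal B$ to zero. By (B.1), $|z_{ii'}|<1$. For $i$ in group $k$, the required sum equals $(\Phi_{k+1}-\Phi_k)/b_k=-\varphi_i$. The mirror image is treated in the same way, so (A.1) holds.

Now move the middle points to a small position $\zeta$. Repeat the construction, defining the value of each of the three sets by (A.4). All values and multipliers depend continuously on $\zeta$, so the strict inequalities persist. The centroid of the middle points is therefore

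$$
\zeta+\lambda\sum_{i\in\mathcal B}\big[w(a_i-\zeta)-w(a_i+\zeta)\big].
$$

Its derivative at $\zeta=0$ is $1+2\lambda\sum_{i\in\mathcal B}|w'(a_i)|\ge2\lambda b_0|w'(h)|$. Only the middle points were moved, so $L$ is at least this derivative. ∎

### B.2. The lower bounds in Theorems 2.2 and 2.3

Suppose first that $1\le\Lambda<1000$. The right side of (2.3) is then bounded, and $L\ge1$. For (2.2), place one point at distance 1 from $m-1$ coincident points. The latter share a centroid by uniqueness of the minimizer. The single point moves by $(m-1)/m$ if it fuses with them, and by $\lambda(m-1)/e$ otherwise. Both quantities are at least $1/4$, while $R\le30$.

Now let $\Lambda\ge1000$. Put $K=\lfloor(m-1)/2\rfloor$, so that $K\ge2$, $K\ge m/3$ and $m-2K\in\{1,2\}$. Define

$$
N=\min\{\lfloor K/2\rfloor,\lfloor\Lambda^{1/3}/10\rfloor\},\qquad Q=\frac{\Lambda}{100N^3},\qquad s=\big(\tfrac12\log Q\big)^{1/p},\qquad E=Ns.
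$$

Then $N\ge1$, $Q\ge10$ and $s\ge1$. Since $N\asymp\min\{m,\Lambda^{1/3}\}$, we have $Q\asymp\max\{1,\Lambda/m^3\}$, and hence $E\asymp R$. From $s\le e^{s^p}=\sqrt Q$ and $s^3\le e^{2s}\le Q$ we get

$$
\Lambda w(s)\ge100N^3s\qquad\text{and}\qquad E\le\Lambda^{1/3}.
$$

Take $b_1=\dots=b_N=b=\lfloor K/(2N)\rfloor\ge K/(4N)$ and $b_0=K-Nb\ge K/2$. Choose $h>0$ so that

$$
w(h)=v:=\min\Big\{\Big(\frac{E}{32\Lambda}\Big)^\beta,\ \frac{E}{64\lambda}\Big\}<1.
$$

We check (B.1). The mean satisfies $\mu\ge sbN^2/(2K)\ge E/8$. Since $w(2h)=v^{1/\beta}$,

$$
\Pi\le\lambda K^2v^{1/\beta}+2\lambda Kv\le\frac{KE}{16}<K\mu.
$$

Moreover,

$$
\lambda b^2w(s)\ge\frac{K\Lambda w(s)}{48N^2}>2KE>KNs+\Pi.
$$

So Lemma B.1 applies. The set $\mathcal B$ has length $E$ and a single centroid, so one of its points moves by at least $E/2\gtrsim R$. This proves the lower bound in (2.2).

Next, $h^p=\log(1/v)\ge\beta\log(32\Lambda^{2/3})\gtrsim\log(e\Lambda)$. Lemma B.1 gives

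$$
L\ge\lambda K\,p\,h^{p-1}v\gtrsim\log^{1-1/p}(e\Lambda)\,\min\{\Lambda^{1-\beta}R^\beta,\ mR\}.
$$

If $\Lambda\le m^3$, then $\Lambda^{1-\beta}R^\beta=\Lambda^\alpha$. If $\Lambda>m^3$, then $R\le3\Lambda^{1/3}$ and $\beta\le1/2$ give

$$
\Lambda^{1-\beta}R^\beta=R\,(\Lambda/R)^{1-\beta}\ge R\Lambda^{1/3}/3\ge mR/3.
$$

In both cases the lower bound in (2.3) follows. ∎

### B.3. Proof of Proposition 2.4

Fix $s>0$ with $w(s)>0$. The assumptions imply $\sum_{k\ge0}(k+1)w(ks)<\infty$. Choose $h>0$ such that

$$
w'(h)\ne0\qquad\text{and}\qquad\sum_{k\ge0}(k+1)w(2h+ks)\le w(s)/8.
$$

If $w$ has unbounded support, any sufficiently large $h$ with $w'(h)\ne0$ works. If its support is $[0,T]$, take $h\in(T/2,T)$ with $w'(h)\ne0$. Then fix an integer $b$ with $b^{-1}\sum_{k\ge0}w(h+ks)\le w(s)/8$.

For $N\ge1$, take all $b_k=b$, so that $K=(N+1)b$. Let $m=2K+1$, and define $\lambda$ by $\lambda b^2w(s)=2KNs$. Then

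$$
\Pi\le\lambda b^2w(s)/4=KNs/2<K\mu,
$$

so (B.1) holds. With constants depending only on $w$, we have $\lambda\asymp N^2$ and $\Lambda\asymp N^3$. Lemma B.1 gives $L\ge2\lambda b|w'(h)|\gtrsim\Lambda^{2/3}$. ∎

## Appendix C. Proof of Theorem 2.6 and Proposition 2.7

We return to the original units, in which (A.1) holds with $\lambda=c/2$ and $w_{ik}=e^{-r\|A_i-A_k\|_2^p}$.

Consider two clusters of some $A\in\mathcal A_m(l,d)$, with means $\mu$ and $\mu'$. Let $Y,Y'$ be uniform on the first and $Z,Z'$ uniform on the second, all independent. Then

$$
\|\mu-\mu'\|_2^2=\mathbb E\|Y-Z\|_2^2-\tfrac12\mathbb E\|Y-Y'\|_2^2-\tfrac12\mathbb E\|Z-Z'\|_2^2\ge d^2-l^2. \tag{C.1}
$$

*Proof of Theorem 2.6.* In this proof constants may depend on $p,n,l,d$. The right side of (2.3) is nondecreasing in $\Lambda$, and it equals $m^{\gamma+o(1)}$ when $\Lambda=m^{\kappa+o(1)}$. It therefore suffices to show that the infimum of $\Lambda$ over admissible pairs is of order $m^\kappa\log^{1/p}m$.

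*Lower bound.* Let $(c,r)$ be admissible. We use two data sets on the first coordinate axis.

First take two points at distance $l$, and let the other $m-2$ points coincide at a location tending to infinity. The two points must fuse, so (A.1) gives $ce^{-rl^p}\ge l$ in the limit.

Next take one point at distance $d$ from $m-1$ coincident points. If $cme^{-rd^p}\ge2d$, then the constant vector equal to the mean satisfies (A.1), with multipliers of modulus $2d/(cme^{-rd^p})$ between the clusters. Admissibility therefore requires $cme^{-rd^p}<2d$.

Together these give $e^{r(d^p-l^p)}>ml/(2d)$ and $c\ge l\,(ml/(2d))^{\kappa-1}$. Hence $\Lambda\gtrsim m^\kappa\log^{1/p}m$ for large $m$.

*Upper bound.* Put $\varepsilon=\min\{l/2,\ \sqrt{d^2-l^2}/(3\sqrt n)\}$, and define $r,c$ by

$$
e^{r(d^p-l^p)}=ml/\varepsilon,\qquad c=2l\,e^{rl^p}.
$$

Then $\Lambda\asymp m^\kappa\log^{1/p}m$. Let $A\in\mathcal A_m(l,d)$. Inside a cluster we have $\lambda w_{ik}\ge l$. The terms of (A.1) coming from other clusters add up to at most $\lambda me^{-rd^p}=\varepsilon$ in modulus.

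Suppose a column $x$ is not constant on some cluster. Let $\mathcal T$ be the set of its maximizers in that cluster, and $\mathcal T'$ the rest of the cluster. Average (A.1) over $\mathcal T$ and over $\mathcal T'$. With bars denoting means, we get

$$
0<\bar x_{\mathcal T}-\bar x_{\mathcal T'}\le\bar a_{\mathcal T}-\bar a_{\mathcal T'}+2\varepsilon-l\,(|\mathcal T|+|\mathcal T'|)\le l+2\varepsilon-2l\le0,
$$

a contradiction. So each cluster has one centroid. Averaging (A.1) over the cluster shows that this centroid lies within $\varepsilon\sqrt n$ of the cluster mean. By (C.1), different clusters have different centroids. Thus $(c,r)$ is admissible. ∎

*Proof of Proposition 2.7.* Let $A$ and $A'=A+H$ belong to $\mathcal A_m(l,d)$. Let $P$ and $P'$ be the projections that average over their respective clusters. Call an index $i$ *bad* if $\|H_i\|_2\ge(d-l)/2$, and *good* otherwise. The number $B$ of bad indices is at most $4\|H\|_F^2/(d-l)^2$.

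The distance between two good points changes by less than $d-l$. Hence the two partitions agree on the good indices. Let $P_0$ average over this common partition and leave the bad rows unchanged.

Consider a cluster of $A$ with $M$ points, $b$ of them bad. On each bad row, $PA$ and $P_0A$ differ by at most $l$. On each good row they differ by at most $lb/M$. The cluster therefore contributes at most $bl^2+M(lb/M)^2\le2bl^2$ to $\|PA-P_0A\|_F^2$. The same argument applies to $A'$, and so

$$
\|P'A'-PA\|_F\le\|P_0H\|_F+2l\sqrt{2B}\le\Big(1+\frac{6l}{d-l}\Big)\|H\|_F.
$$

By (C.1), the map $A\mapsto PA$ has the exact clustering property on $\mathcal A_m(l,d)$. Kirszbraun's theorem [8] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. This extension is the required map. ∎
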